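\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{{\rm e}}

\title{The Limits of Myopic Algorithms for Exact Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalapala and Moore showed that the greedy Short Clause algorithm (SC) solves random EC3, or Positive 1-in-3 SAT, with positive probability up to $r=0.546$ clauses per variable. They suggested that choosing variables by their number of occurrences might do better. We bound what such improvements can achieve. We consider myopic algorithms, which uncover the formula one variable at a time and may leave at most $\delta n$ uncovered variables unset, for a small $\delta=\delta(r)>0$. If such an algorithm is not told the degrees of the variables, it fails above $r_0=0.54644\ldots$, which is exactly the threshold of SC. If it is told every degree, it can succeed with positive probability at $r=0.55$, but it fails for all $r\ge0.59$. This is well short of the conjectured satisfiability threshold, which is about $0.62$. In both cases failure means violating $\Omega(n)$ clauses with probability $1-\e^{-\Omega(n)}$.
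\end{abstract}

\section{Introduction}

Many lower bounds on satisfiability thresholds come from following a greedy algorithm with differential equations. Each such bound raises the question of whether a cleverer rule would go further. For 3-SAT it has repeatedly done so. Short clause rules reach density $3.003$~\cite{FS}, a careful choice of truth values reaches $3.26$~\cite{AS}, and using degrees reaches $3.52$~\cite{KKL}.

Here we ask this question for the variant of Exact Cover known as EC3. A random formula $\phi$ has $n$ variables and $m=rn$ independent clauses. Each clause is a uniformly random triple of variables, exactly one of which must be true. Experiments~\cite{KM} and the cavity method~\cite{RSZ} place the satisfiability threshold between $0.62$ and $0.63$, and Knysh, Smelyanskiy and Morris~\cite{KSM} gave the upper bound $0.644$.

Kalapala and Moore~\cite{KM} obtained the lower bound $0.546$ from the algorithm SC. They reported that two other rules did worse, and that mixtures appeared to do worse as well. Raymond, Sportiello and Zdeborov\'a~\cite{RSZ} likewise found SC to be the best of the rules they tried. Kalapala and Moore closed by proposing rules based on degrees, like those of~\cite{AM,KKL}.

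To treat all these rules at once we use the card game of Achlioptas and Sorkin~\cite{AS}. Each clause consists of three face-down cards, each bearing a variable. In one move, a \emph{myopic algorithm} either \emph{names} an unexposed variable or \emph{points} at a face-down card. The variable named, or found on the card, becomes \emph{exposed}, and all its cards are turned face up. Between moves the algorithm may permanently set exposed variables, and in the end it must set all $n$ variables. It has \emph{lookahead} $\ell$ if at most $\ell$ exposed variables are unset whenever a move begins. We place no limit on its time, memory or randomness.

The algorithm is \emph{degree-blind} if it sees only the face-up cards and their positions. This covers the three rules of~\cite{KM}, all adaptive mixtures of them, and all ways of choosing values from what has been seen. It is \emph{degree-aware} if it is also told the degree, i.e., the total number of occurrences, of every variable. In EC3 an unset variable never loses an occurrence, since a true variable leaves unit clauses on its neighbors. So original and current degrees are the same.

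Let
\begin{equation}\label{A0}
s_0=\frac{1+\sqrt{17}}4,\qquad
A_0=\max_{s\ge1}\sqrt{s^2-1}\,\e^{-2s}=\sqrt{s_0^2-1}\,\e^{-2s_0},
\end{equation}
and let $r_0=0.54644\ldots$ be the root of $3r\e^{-6r}=A_0$ with $r>1/6$. Our main results are the following two upper bounds.

\begin{theorem}\label{blind}
For every $r>r_0$ there is a $\delta>0$ such that, for large $n$, every degree-blind myopic algorithm with lookahead at most $\delta n$ violates at least $\delta n$ clauses of $\phi$ with probability at least $1-\e^{-\delta n}$.
\end{theorem}

\begin{theorem}\label{aware}
For every $r\ge0.59$ the same conclusion holds for degree-aware myopic algorithms.
\end{theorem}

By a union bound, after decreasing $\delta$, both theorems survive $\e^{\delta n}$ independent restarts, or $\delta n$ bits of advice depending arbitrarily on $\phi$. We also show that Theorem~\ref{blind} is tight and that degrees do help.

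\begin{theorem}\label{lower}
If $1/2\le r<r_0$, then SC satisfies $\phi$ with probability bounded away from zero. If $1/2\le r\le0.55$, so does a degree-aware myopic algorithm with lookahead $0$.
\end{theorem}

Smaller densities are covered by~\cite{KM}. Together with the non-uniform sharp threshold noted there, Theorem~\ref{lower} shows that $r_0$ lies strictly inside the satisfiable phase.

Our proofs do not solve differential equations. We describe any run by two numbers and derive inequalities that hold whatever truth values are chosen. These force every algorithm through a state from which no solution can be reached.

The closest earlier work is that of Achlioptas and Sorkin~\cite{AS}, who optimized degree-blind 3-SAT algorithms that expose one or two variables at a time, and that of Altarelli, Monasson and Zamponi~\cite{AMZ}. The latter used differential equations to bound degree-blind heuristics for XORSAT and uniquely extendible constraints. They argued that the short clause rule is optimal as the clause length grows, but left fixed lengths open and did not treat degrees. The random labels in Lemma~\ref{clocks} adapt a device of Janson and {\L}uczak~\cite{JL}. The principle behind Lemma~\ref{doom}, that supercritical unit propagation makes a 1-in-3 formula unsatisfiable, appears in~\cite{ACIM,RSZ}.

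\section{The remaining formula}

In this section we describe the face-down part of the formula, and give a condition under which it cannot be satisfied.

We let the $3m$ cards bear independent uniform variables. With probability bounded away from zero no clause repeats a variable, and conditioning on this gives $\phi$. Exponentially small probabilities therefore carry over. Give a variable of degree $j$ a set of $j$ \emph{stubs}. Conditioned on the degrees and on everything the algorithm has seen, the face-down cards are matched uniformly to the stubs of the unexposed variables.

Put $d=3r$ and $\pi_j=\e^{-d}d^j/j!$. We write $X\lesssim X'$ if, for each fixed $\eta>0$, with probability $1-\e^{-\Omega(n)}$ we have $X\le X'+\eta$ after every move under consideration. We write $X\approx X'$ if this holds in both directions. All estimates are uniform over algorithms.

By Azuma's inequality the fraction of variables of degree $j$ is $\approx\pi_j$. The total degree is $dn$, so for each $\eta$ there is a $J$ such that, with probability $1-\e^{-\Omega(n)}$, the variables of degree above $J$ have at most $\eta n$ stubs. This lets us sum estimates over $j$. It also shows that no move turns more than $\eta n$ cards.

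Let $L$ be the number of face-down cards. We turn the cards of each move one at a time, starting with the card pointed at, if there is one. We say that the other cards are turned \emph{at random}. Start with $y=z=1$. Just before turning a card, multiply $z$ by $1-1/L$ if the card was pointed at, and multiply $y$ by $1-1/L$ otherwise. The product telescopes, giving
\begin{equation}\label{L}
L=3m\,yz .
\end{equation}

A \emph{3-clause} is a clause with no face-up card. Let $S_3$ be the number of 3-clauses, and $Q$ the number of moves so far that pointed into a 3-clause. Let $B$ count the face-down cards that share a clause with another face-down card. Let $n_j$ count the unexposed variables of degree $j$.

\begin{lemma}\label{clocks}
Fix $\epsilon>0$. While $L\ge\epsilon n$,
\[
y^3-\frac Qm\lesssim\frac{S_3}m\lesssim y^3,\qquad
\frac B{3m}\lesssim y(2y-y^2),\qquad
\frac{n_j}n\lesssim\pi_jz^j .
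\]
If no variable of degree $j$ has been named, then $n_j/n\approx\pi_jz^j$. If the algorithm is degree-blind, then $n_j/n\approx f\pi_jz^j$, where $f\le1$ depends on the run but not on $j$.
\end{lemma}

\begin{proof}
Give every card and every stub an independent uniform label in $[0,1]$, hidden from the algorithm, and build the matching as it runs. Match a card that is pointed at to the unmatched stub with the largest label. Match each remaining stub of the exposed variable, in a fixed order, to the face-down card with the largest label. Let $Z$ and $Y$ be the most recent stub label and card label selected as a maximum. Initially $Y=Z=1$.

Condition on the run and on the values of $Y$ and $Z$ so far. By induction, the labels of the face-down cards and of the unmatched stubs are independent, and uniform on $[0,Y]$ and $[0,Z]$ respectively. Hence each partner is uniform, as required.

A card turned at random multiplies $Y$ by $\e^{-E/L}$, where $E$ is a fresh exponential variable of mean $1$. It therefore changes $\ln(Y/y)$ by $(1-E)/L+O(L^{-2})$. There are at most $3m$ such steps and $L\ge\epsilon n$, so the exponential martingale bound gives $Y\approx y$. In the same way $Z\approx z$.

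Every 3-clause has all three labels below $Y$. Conversely, a clause with all three labels below $Y$ is still a 3-clause unless the algorithm pointed into it while it was one. Each card counted by $B$ has its label below $Y$, and so does another card in its clause. A variable is unexposed exactly when it has not been named and all its stubs have labels below $Z$.

For fixed $Y$ and $Z$, the fractions of clauses, cards and variables with these label patterns are $\approx Y^3$, $\approx Y(2Y-Y^2)$ and, for degree $j$, $\approx\pi_jZ^j$, by Azuma's inequality. Monotonicity and a finite grid make this uniform in $Y$ and $Z$. This proves all but the last claim.

For a degree-blind algorithm the unexposed variables are exchangeable. By relabeling them as we go, we may assume that it always names the lowest-numbered one. If $i$ is the last variable named, or $0$ if there is none, the unexposed variables are those numbered above $i$ whose labels are all below $Z$. The same concentration argument gives the claim with $f=1-i/n$.
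\end{proof}

Now suppose every exposed variable has a value. A clause with exactly one face-up card, which is false, is a \emph{2-clause}. Its other two variables must differ. A face-down card in neither a 2-clause nor a 3-clause is \emph{forced}: there is a value its variable must take if the clause is to be satisfied.

Let $U$ be the number of forced cards, and let $u$ and $w$ be the fractions of the face-down cards lying in 2-clauses and 3-clauses. For a cutoff $J$, define
\begin{equation}\label{lambda}
\mu=\frac1L\sum_{j\le J}j(j-1)n_j,\qquad \lambda^2=\mu^2u(u+2w).
\end{equation}
Under unit propagation through variables of degree at most $J$, a true stub produces $\mu(u+2w)$ false stubs on average, and a false stub produces $\mu u$ true ones. So $\lambda$ extends the eigenvalue in~\cite{KM} to general degrees.

\begin{lemma}\label{doom}
Fix $J$ and $\epsilon>0$. There is a $c>0$ with the following property for large $n$. Condition on the degrees and on the run up to some move, and fix values for the exposed variables. Suppose that $L\ge\epsilon n$, $U\le L/2$ and $\mu\ge1/2$, and that
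\[
\lambda^2\ge1+\epsilon\qquad\text{or}\qquad U\ge\epsilon n .
\]
Then with probability at least $1-\e^{-cn}$, every extension of these values violates at least $cn$ clauses.
\end{lemma}

\begin{proof}
We reveal at most $\theta n$ further pairs of the matching, for a small constant $\theta$. A clause or variable is \emph{fresh} if none of these pairs has yet involved it. At most $3\theta n$ cards lie in clauses that are not fresh. At most $J\theta n$ stubs belong to variables of degree at most $J$ that are not fresh.

Suppose first that $\lambda^2\ge1+\epsilon$. Then $u\ge1/(2J^2)$. To \emph{follow} a card with a given value, reveal its stub. If that stub's variable was fresh and has degree at most $J$, call its other stubs \emph{open} and give them that value. A stub stops being open when its partner is revealed.

We grow a \emph{tree} from a card by following it with the value true, and then repeating the following step up to $K$ times. Take an open stub of the tree and reveal its card.
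\begin{itemize}
\item If the card is in a fresh 2-clause, follow the other card with the opposite value.
\item If the card is in a fresh 3-clause and the stub is true, follow both other cards with the value false.
\end{itemize}
An assignment that makes the root card true and satisfies the clauses of the tree agrees with the values of all the tree's open stubs.

Give true stubs weight $\sqrt{u+2w}$ and false stubs weight $\sqrt u$. Let $W_i$ be the total weight of the tree's open stubs after $i$ steps. The increments of $W_i$ are bounded, and while $W_i>0$ their conditional mean is at least $(\lambda-1)\sqrt u-O(\theta)$. For small $\theta$ this is at least a constant $2\gamma>0$. So $\exp(-\xi(W_i-\gamma i))$, stopped when $W_i\le\gamma i$, is a supermartingale for a small constant $\xi>0$. Also $W_0\ge\sqrt u$ with probability at least $1/(4J)$. Hence, with probability bounded below, the tree lasts $K$ steps and ends with at least $\gamma K/2$ open stubs.

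A \emph{trial} takes a fresh 2-clause and grows a tree from each of its two cards. It succeeds if both trees end as above. Given the past, this has probability at least some $\kappa>0$. Neither $\kappa$ nor $\gamma$ depends on $K$ or on the small constant $\theta$. A trial reveals at most $8K$ pairs, and we run $\theta n/(8K)$ trials. With probability $1-\e^{-\Omega(n)}$ at least a fraction $\kappa/2$ of them succeed.

A later tree may use up an open stub of an earlier one. Each card followed does so with probability $O(\theta)$, so with probability $1-\e^{-\Omega(n)}$ only $O(\theta^2n)$ stubs are lost. Now choose one tree from each successful trial. The chosen trees retain at least $\gamma\kappa\theta n/32-O(\theta^2n)$ open stubs. After fixing $\theta$ small enough, at least $\alpha n$ of these have the same value, where $\alpha>0$ does not depend on $K$.

The rest of the matching is uniform, and at least $L/6-\theta n$ of the 2-clauses and 3-clauses are still fresh. Call such a clause \emph{filled} if all its face-down cards are matched to these $\alpha n$ stubs. The expected number of filled clauses is $\Omega(n)$, and exchanging two partners changes the number by at most $2$. By Azuma's inequality for permutations, at least $\beta n$ clauses are filled with probability at least $1-\e^{-\beta n}$, for some $\beta>0$ independent of $K$. There are at most $2^{n/K}$ ways to choose the trees. So for large $K$ this holds for every choice, with probability at least $1-\e^{-\beta n/2}$.

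Consider any extension. In each successful trial choose a tree whose root card is true, or either tree if there is none. If the extension satisfies the trial's clauses, it agrees with all open stubs of the chosen tree. A tree has at most $3JK$ open stubs, and the trials use disjoint sets of clauses. A filled clause is violated if the extension agrees with its stubs, since they all have the same value. So either $\beta n/(6JK)$ clauses of the trials are violated, or $\beta n/2$ filled clauses are.

Suppose instead that $U\ge\epsilon n$. Now a trial just follows one forced card with its required value. This creates an open stub with probability at least $1/(4J)$. After $\theta n$ trials, allowing again for $O(\theta^2n)$ losses, we have $\alpha n$ open stubs of one value with probability $1-\e^{-\Omega(n)}$. They fill $\beta n$ clauses as before. Each violated clause spoils at most two trials, and so at most $2J$ open stubs. The conclusion follows in the same way.
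\end{proof}

\section{The upper bounds}

In this section we prove Theorems~\ref{blind} and~\ref{aware} by inspecting the run when $y$ reaches a suitable level. We define $U$ and $u$ by giving the exposed variables the values they have in the algorithm's final output.

\begin{lemma}\label{cut}
Fix $y_*<1$ with $d+\ln y_*>1$, and let $\tau$ be the first move after which $y\le y_*$. Then at time $\tau$,
\begin{equation}\label{zw}
y\approx y_*,\qquad dz\gtrsim d+\ln y,\qquad w\lesssim y^2/z .
\end{equation}
Moreover, for all large $J$ and all $\eta>0$ there is a $\delta>0$ with the following property. If the lookahead is at most $\delta n$, then with probability $1-\e^{-\Omega(n)}$ either the output violates at least $\delta n$ clauses, or at time $\tau$
\begin{equation}\label{need}
U\le\eta n\qquad\text{and}\qquad\mu^2(1-w^2)\le1+\eta .
\end{equation}
\end{lemma}

\begin{proof}
While $L\ge y_*n/2$, Lemma~\ref{clocks} gives
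\[
d\,yz=\frac Ln\lesssim\sum_jj\pi_jz^j=dz\,\e^{dz-d},
\]
so $dz\gtrsim d+\ln y$. Before $\tau$ this implies $L/n\gtrsim y_*$. A single move turns an arbitrarily small fraction of the cards, and the run ends with $L=0$. Hence $\tau$ exists, $L\ge y_*n/2$ up to time $\tau$, and $y\approx y_*$ at that time. The bound on $w=3S_3/L$ follows from~\eqref{L} and Lemma~\ref{clocks}.

Up to time $\tau$ we also have $n_1/L\lesssim\e^{-d}/y_*<1/\e$. So $\mu\ge1/2$ if $J$ is large.

Take $\epsilon<y_*/8$. Apply Lemma~\ref{doom} after every move, and to every assignment of the exposed variables that are not yet set. The total probability of failure is at most $n2^{\delta n+1}\e^{-cn}$, which is exponentially small if $\delta\le c/2$. Outside this event, if the output violates fewer than $cn$ clauses, its values never meet the hypotheses of Lemma~\ref{doom}.

Now $U$ starts at $0$ and grows by at most $\epsilon n$ per move. If it reached $\epsilon n$ by time $\tau$, those hypotheses would hold the first time it did so. Hence $U<\epsilon n$ at time $\tau$, and then also $\lambda^2<1+\epsilon$. Since $u(u+2w)=(1-U/L)^2-w^2$, we obtain~\eqref{need} by taking $\epsilon$ small.
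\end{proof}

It remains to contradict~\eqref{need}. In the next two proofs, $\lesssim$ and $\approx$ also absorb errors that vanish as $J\to\infty$ and $\eta\to0$. Write
\[
s=dz,\qquad A=d\e^{-2d}.
\]

\begin{proof}[Proof of Theorem~\ref{blind}]
If $r>r_0$, then $d>s_0$ and $A<A_0$. Take $y_*=\e^{s_0-d}$. By Lemma~\ref{clocks} the remaining degrees are asymptotically Poisson with mean $s$, so $\mu\approx s$. At time $\tau$, \eqref{zw} gives
\[
\mu\gtrsim s_0,\qquad \mu w\lesssim dy_*^2=A\e^{2s_0}.
\]
Therefore
\[
\mu^2(1-w^2)\gtrsim s_0^2-A^2\e^{4s_0}>s_0^2-A_0^2\e^{4s_0}=1 .
\]
This contradicts~\eqref{need} when $J$ is large and $\eta$ is small.
\end{proof}

A degree-aware algorithm can lower $\mu$ by naming variables of high degree. But this creates forced cards, and it can clear them only by pointing. We use this to bound $z$ from above.

\begin{proof}[Proof of Theorem~\ref{aware}]
Here $d\ge1.77$. Take $y_*=3/4$, and suppose that~\eqref{need} holds. Every face-down card is either forced or counted by $B$. So~\eqref{L} and Lemma~\ref{clocks} give $z\lesssim2y_*-y_*^2=15/16$. By~\eqref{zw}, $z\gtrsim1+\ln(3/4)/d>5/6$.

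Let $q_i=(i+1)n_{i+1}/L$ be the fraction of stubs whose variable has $i$ other stubs. Lemma~\ref{clocks} gives $q_i\lesssim\frac43\e^{-d}(dz)^i/i!$. Since $i\ge3-\max(3-i,0)$,
\[
\mu\gtrsim3-3q_0-2q_1-q_2\gtrsim3-\frac43\,\e^{-d}\Bigl(3+2dz+\frac{(dz)^2}2\Bigr).
\]
The right side increases with $d$ for $z\le1$. Let $M(z)$ be its value at $d=1.77$. By~\eqref{zw}, $w\lesssim9/(16z)$, and so
\[
\mu\sqrt{1-w^2}\gtrsim M(z)\sqrt{1-\Bigl(\frac9{16z}\Bigr)^2}.
\]
Both factors on the right are positive and concave on $[5/6,15/16]$. Their product is thus log-concave, and is smallest at an endpoint. Using $\e^{-1.77}<0.17034$, we have the following lower bounds there:
\[
\begin{array}{c|ccc}
z&M(z)&\text{square root}&\text{product}\\ \hline
5/6&1.401&0.737&1.03\\
15/16&1.252&0.8&1.001
\end{array}
\]
Hence $\mu\sqrt{1-w^2}\gtrsim1.001$, contradicting~\eqref{need}.
\end{proof}

\section{The lower bounds}

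In this section we prove Theorem~\ref{lower}. Table~\ref{alg} shows the degree-aware algorithm, which we call SC$^+$. Omitting its first phase gives SC. As in~\cite{KM}, a \emph{round} is a free choice together with the unit propagation that follows it. To propagate is to point at forced cards and give them their required values until none remain.

\begin{table}[ht]
\noindent\rule{\textwidth}{1pt}
\begin{tabbing}
\quad\=\quad\=\kill
\texttt{// First phase.}\\
\textbf{while} some unset variable has degree at least $6$\\
\>name it, set it false, and propagate;\\
\texttt{// Second phase: SC.}\\
\textbf{while} some card is face down\\
\>point at a random card in a 2-clause, or in a 3-clause if there is no 2-clause;\\
\>set its variable true, and propagate;\\
name the remaining variables and set them arbitrarily.
\end{tabbing}
\noindent\rule{\textwidth}{1pt}
\caption{The algorithm SC$^+$.}\label{alg}
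\end{table}

Here $1.5\le d\le1.65$, and our estimates need only hold with probability $1-o(1)$. We may assume that the maximum degree is at most $\log n$ and that the cubes of the degrees sum to $O(n)$. We can then take $J=\infty$ in~\eqref{lambda}. Between rounds $U=0$, so $\lambda^2=\mu^2(1-w^2)$.

We follow the run until $s=dz$ falls to $0.4$. Variables of degree $1$ are not named, so $L/n\gtrsim s\e^{-d}$ and Lemma~\ref{clocks} applies throughout. As in~\eqref{zw}, we have $y\lesssim\e^{s-d}$ and $w\lesssim y^2/z\lesssim A\e^{2s}/s$. For any $\eta>0$, this last quantity is less than $1$ by a fixed margin on $[0.4,d-\eta]$. Either algorithm points into a 3-clause only when $w=1$, and it points only $O(\eta n)$ times while $s>d-\eta$. Thus $Q/m\approx0$, and
\begin{equation}\label{weq}
w\approx y^2/z .
\end{equation}

We first show that it suffices to keep $\lambda$ below $1$ by a fixed margin. A \emph{collision} occurs when a card turned at random lies in a clause already touched in the same round. A run without collisions satisfies the formula. It also certifies that no clause repeats a variable, so a lower bound on its probability carries over to $\phi$.

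Consider a round that starts with $\lambda\le1-\epsilon$. Let $j$ be the degree of the variable it names, with $j=1$ if it starts by pointing. Until a collision, or until it has turned a small linear number of cards, the round is dominated by a subcritical two-type branching process with bounded offspring variance. The number of cards it turns therefore has second moment $O(j^2)$, and a collision has conditional probability $O(j^2/n)$. These probabilities are $o(1)$ and sum to $O(1)$ over all rounds. So with probability bounded away from zero we reach $s\approx0.4$ without a collision.

At that point $\mu\lesssim s\approx0.4$, and each card shares its clause with at most two others. By the usual first-moment count, the expected number of cycles in the remaining formula is at most
\[
\sum_{k\ge1}\frac{(2\mu)^k}{2k}+o(1)<0.9 .
\]
With probability at least $0.1$ there is no cycle, and then no further collision can occur.

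We now bound $\lambda$ for SC. No variable is named, so Lemma~\ref{clocks} and~\eqref{weq} give
\[
\mu\approx s,\qquad y\approx\e^{s-d},\qquad\lambda^2\approx s^2-A^2\e^{4s}.
\]
If $r<r_0$ then $A>A_0$, and by~\eqref{A0} the last expression is uniformly less than $1$. This proves the first half of the theorem.

Next consider the first phase of SC$^+$. The distribution $(q_i)$ is asymptotically Poisson with mean $s$, with mass removed only from values $i\ge5$. Hence $\mu\lesssim s\le1.65$. Put $t=1-y$ and suppose $t\le1/16$. Then $w\gtrsim y^2$ and $z\gtrsim1+(\ln y)/d\ge y$, so
\[
\mu(1-w)\lesssim3.3\,t,\qquad\lambda^2\lesssim11\,t\le11/16 .
\]
We check that the phase ends before $t$ reaches $1/16$. Summing the branching process, a round that names a variable of degree $j$ turns on average at most $j(1+3.3t)/(1-11t)$ cards at random, up to a factor arbitrarily close to $1$. Each of them raises $t$ by $y/L=1/(3mz)$. Since
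\[
(1-16t)(1+3.3t)\le(1-t)(1-11t),
\]
the concave function $t-8t^2$ rises on average by at most $j/(3m)$, up to a similar factor. The sum of $j/(3m)$ over the phase is $\lesssim\Pr[\mathrm{Poisson}(1.65)\ge5]<0.027$, and the variances of the increments sum to $O(1/n)$. By Doob's inequality, $t-8t^2$ stays below $0.028$ with probability $1-o(1)$. At $t=1/16$ it would equal $1/32$, which is larger.

In the second phase, exactly the degrees up to $5$ remain. Let $P(s)=\sum_{i=0}^4s^i/i!$. Lemma~\ref{clocks} and~\eqref{weq} give
\[
y\approx\e^{-d}P,\qquad\mu\approx sP'/P,\qquad w\approx AP^2/s .
\]
So we need $s^2<(P/P')^2+(AP^2)^2$ for $0.4\le s\le1.65$. Since $A\ge1.65\,\e^{-3.3}>0.0608$, by Cauchy--Schwarz it is enough that
\[
F(s)=0.8\,P/P'+0.6\cdot0.0608\,P^2-s>0 .
\]

The function $F$ is convex on this interval. Indeed, $P^2$ is convex, and $P/P'=1+g$ with $g=s^4/(24P')$. We have $(\ln g)'\ge4/s-1\ge2/s$. Comparing coefficients shows that $P'P'''\le(P'')^2$, so $(\ln g)''\ge-4/s^2$. Together these give $g''\ge0$.

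Finally, $F(1.3)>0.007$ and $-0.012<F'(1.3)<0$. The tangent at $1.3$ shows that $F>0.007-0.012\cdot0.35>0$ throughout. This completes the proof of Theorem~\ref{lower}.

\section{Conclusion}

Among degree-blind myopic algorithms with small lookahead, SC is optimal, and the bound $0.546$ of~\cite{KM} can be improved only in its fourth decimal place. Knowing the degrees moves the limit to somewhere between $0.55$ and $0.59$. We do not determine its exact value. If the satisfiability threshold is near $0.62$, as the numerical evidence indicates, no algorithm of either kind comes close to it.

Our bounds do not apply to algorithms that see the degrees of face-down cards, that count a variable's occurrences separately by clause length, or that leave a large fraction of the exposed variables unset. Nor do they cover message passing or unrestricted backtracking. It would be interesting to know how much additional information is needed to pass $0.59$.

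\end{document}
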